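\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\val}{\mathrm{val}}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\pay}{\mathrm{pay}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\hyp}{\mathrm{NP}\not\subseteq\mathrm{BPP}}

\title{On the Approximability of Optimal Strategies in Games with
Common Payoffs and Bounded Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that nature picks a world, each of $n$ players makes an
observation and a single move, and all receive the same nonnegative
payoff. Suppose also that no player ever considers more than $d$ worlds
possible. For fixed $n,d\ge2$, with no restriction on the number of
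actions, let $\rho(n,d)$ be the supremum of the fractions of the optimal
expected payoff that can be guaranteed in randomized polynomial time.
Assuming $\hyp$, we show that $\rho(3,d)=3/(2d)$ for every $d\ge2$, that
$\rho(4,d)\sim4/(3d)$ as $d\to\infty$, and that the pattern $n/((n-1)d)$
fails for every $n\ge5$ and large $d$. Under the same assumption
$\rho(n,d)=\Theta(1/(nd))$, and the constant tends to $4$ if first $d$
and then $n$ tends to infinity.
\end{abstract}

\section{Introduction}

The components of a distributed system often have to act before they can
compare notes. They share a goal, but each sees only part of the state,
and the designer must tell each of them in advance how to respond to
what it sees.

Think, for example, of the controllers of a power network reacting to a
fault. The best joint response depends on which fault has occurred. Good
sensors may let each controller narrow the fault down to two or three
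candidates, although different controllers will be left with different
candidates. One might hope that, with so little uncertainty, a nearly
optimal plan would be easy to compute.

Chu and Halpern (2001) model such situations as games with common
payoffs. They prove that it is NP-complete to decide whether two players
can attain a given expected payoff. (Papadimitriou and Tsitsiklis (1982)
have a closely related result on team decisions.) They observe that this
remains true when each player considers at most three worlds possible,
and they leave open the case of two worlds.

We strengthen their theorem by determining how much of the optimal payoff
is out of reach. Fix the number $n\ge2$ of players and a bound $d\ge2$ on
the number of worlds that a player considers possible. Let $\rho(n,d)$ be
the supremum of the fractions of the optimum that can be guaranteed in
randomized polynomial time, when payoffs are nonnegative and the action
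sets are part of the input. Assuming $\hyp$, we show that
\[
\rho(3,d)=\frac{3}{2d}\quad\mbox{for every $d\ge2$},
\qquad\qquad
\lim_{d\to\infty}d\,\rho(4,d)=\frac43 .
\]
In particular, with two possible worlds the threshold for three players
is exactly $3/4$. Two players with two possible worlds can find an
optimal strategy in polynomial time.

These values suggest the formula $n/((n-1)d)$. Under the same assumption,
we show that this formula is asymptotically too large for every $n\ge5$,
and that the true order of magnitude is $1/(nd)$. More precisely, for
every $\eps>0$,
\[
\frac{4-\eps}{nd}\ \le\ \rho(n,d)\ \le\ \frac{4+\eps}{n(d-1)},
\]
where the first inequality holds for every $n$ once $d$ is large in terms
of $n$ and $\eps$, and the second holds for every $d\ge2$ once $n$ is
large in terms of $\eps$. The lower bounds on $\rho$ come from algorithms
and need no complexity assumption.

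The closest earlier work concerns constraint satisfaction. Our games are
instances of Max $n$-CSP in which each variable occurs at most $d$ times,
and the bounds above hold for that problem as well. For $n=2$, Lee and
Manurangsi (2024) give an algorithm with guarantee $2/(d+1)$, and show
that $(2+o(1))/d$ is best possible as $d\to\infty$, assuming the Unique
Games Conjecture and $\hyp$. Minzer and Zheng (2024) remove the first
assumption. For $n\ge4$ and large primes $d$, Lee, Svensson, and Thiery
(2025) prove hardness beyond $(1+\eps)n/((n-3)d)$, even with only $d$
actions. Applying the sampling method of these papers to a later theorem
of Minzer and Zheng (2025) gives about $n/((n-1)d)$ for large $d$.
All of these hardness bounds exceed $1/d$, however many players there
are. We start from the same theorem, but our reduction works for every
$d$ and gains a factor of about $n/4$. For $d=2$, bounds of the form
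$(\log n)^{O(1)}/n$ follow from the hardness of independent set in graphs
of bounded degree (Chan 2016); our bound has no logarithmic factor.

We know of no earlier algorithm that matches a hardness bound, with the
right constant, for any $n\ge3$. Like Lee and Manurangsi, we solve the
game exactly on a random tree-like set of worlds; the work lies in making
that set large enough. For comparison, the partitions of graphs into sets
with small components due to Haxell, Szab\'o, and Tardos (2003)
correspond to a guarantee of about $3/(nd)$. The constant $4$ has a
counterpart in the line-graph examples that Alon, Ding, Oporowski, and
Vertigan (2003) give for that partition problem.

Section~\ref{sec:pre} contains the definitions and describes the sets of
worlds on which a game is easy to solve. Section~\ref{sec:hard} proves
the hardness result. Section~\ref{sec:three} gives the algorithm for
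three players and Section~\ref{sec:many} the algorithm for any number of
players. Section~\ref{sec:con} notes what we have not settled.

\section{Preliminaries}
\label{sec:pre}

A \emph{game} consists of a finite set $W$ of worlds with a probability
distribution $\Pr$, a finite set $A_i$ of actions for each of $n$
players, an observation $\obs(w,i)$ for each world and player, and a
common payoff $\pay(w,a_1,\ldots,a_n)\ge0$. All numbers are rational and
the payoffs are listed in a table, so the input has essentially the size
of the extensive form. A strategy $\sigma_i$ maps the observations of
player $i$ to actions. The \emph{value} of the game is
\[
\val=\max_{\sigma_1,\ldots,\sigma_n}\ \sum_{w\in W}\Pr(w)\,
\pay\bigl(w,\sigma_1(\obs(w,1)),\ldots,\sigma_n(\obs(w,n))\bigr).
\]

We call the $n$ pairs $(i,\obs(w,i))$ the \emph{points} of the world $w$.
Points correspond to information sets, and a joint strategy assigns an
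action to each point. An \emph{$(n,d)$-game} is a game with $n$ players
in which each point belongs to at most $d$ worlds. Let $\rho(n,d)$ be the
supremum of the numbers $\alpha$ for which some randomized
polynomial-time algorithm, given any $(n,d)$-game, returns a joint
strategy whose expected payoff, averaged over the algorithm's coins, is
at least $\alpha\cdot\val$. This is nonincreasing in $n$ and $d$. We
allow coins with rational biases, which fair coins simulate with
negligible error, and we take small parameters to be rational.

To \emph{solve} a set $S\subseteq W$ is to find a joint strategy that
maximizes the sum above restricted to $S$. Suppose that $S$ is random and
contains each world with probability at least $\alpha$. An optimal
strategy for the whole game earns at least $\alpha\cdot\val$ on $S$ in
expectation. Hence so does a solution of $S$, and it earns a nonnegative
amount elsewhere. To prove $\rho(n,d)\ge\alpha$, it therefore suffices to
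sample such a set and solve it in polynomial time.

For instance, the worlds can be colored greedily with $n(d-1)+1$ colors
so that worlds of the same color share no point. Taking a random color
class gives
\begin{equation}\label{eq:trivial}
\rho(n,d)\ge\frac1{n(d-1)+1}.
\end{equation}
The following standard observation lets us solve larger sets.

\begin{lemma}\label{lem:claim}
Consider a sum of functions of finite-valued variables, each function
being given by a table. Suppose that each function \emph{claims} all but
at most one of its variables, and that no variable is claimed twice. Then
the sum can be maximized in polynomial time.
\end{lemma}

\begin{proof}
In the bipartite incidence graph, direct an edge from each claimed
variable to the function that claims it, and from each function to its
remaining variable, if any. All outdegrees are at most one, so each
component has at most one cycle. In each component, try every value of
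one variable on the cycle, if there is one, and use dynamic programming
on the forest that remains.
\end{proof}

We also need the theorem of Edmonds (1965). A nonnegative vector $x$ on
the edges of a multigraph lies in the \emph{matching polytope}, the
convex hull of the matchings, if and only if the edges at each vertex
have total weight at most $1$ and the edges inside each odd set $U$ of
vertices have total weight at most $(|U|-1)/2$. Such a vector can be
written as a convex combination of matchings in polynomial time
(Gr\"otschel, Lov\'asz, and Schrijver 1988).

\section{The Hardness Result}
\label{sec:hard}

An instance of $t$-CSP with $R$ labels is a list of constraints, each a
relation on $t$ distinct variables that range over $\{1,\ldots,R\}$. Its
value is the largest fraction of the constraints that can be satisfied
together. We reduce from the following problem.

\begin{theorem}[Minzer and Zheng 2025, Theorem 1.4; for $t=2$, Minzer and
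Zheng 2024]\label{thm:mz}
For every $t\ge2$ and $\beta>0$ there are arbitrarily large $R$ for which
it is NP-hard to distinguish $t$-CSP instances with $R$ labels and value
at least $1-\beta$ from those with value at most $R^{-(1-\beta)(t-1)}$.
\end{theorem}

The reduction uses a fixed gadget. An \emph{$(n,d)$-template} consists of
a finite set $\Omega$ of worlds, observations for $n$ players such that
each point belongs to at most $d$ worlds, and, for each
$\omega\in\Omega$, a partition of the players into nonempty \emph{teams}
numbered $1,\ldots,t$. The number $t\ge2$ is the same for all worlds. A
\emph{block} is a pair $(\omega,j)$ with $1\le j\le t$. Two blocks
\emph{meet} if some player belongs to both of their teams and makes the
same observation in both of their worlds. Let $\nu$ be the largest number
of blocks no two of which meet.

\begin{theorem}\label{thm:hard}
Fix an $(n,d)$-template and $\eps>0$, and put
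$\theta=\nu/((t-1)|\Omega|)$. There is a randomized polynomial-time
reduction from 3SAT to $(n,d)$-games such that, with probability at least
$0.9$, a satisfiable formula gives value at least $1-\eps$ and an
unsatisfiable formula gives value at most $\theta+\eps$. The games have
equally likely worlds, payoffs in $\{0,1\}$, and a constant number of
actions. Consequently $\rho(n,d)\le\theta$ if $\hyp$.
\end{theorem}

\begin{proof}
Informally, each variable gets many copies of the template. A world tests
one constraint, and each team reports the label of one of its variables.
Teams whose blocks meet cannot report different labels, so the players
can use only $\nu$ labels in each copy. We then compare the number of
ways to choose those labels with the probability of satisfying many
random constraints. This last step is the counting argument of Lee and
Manurangsi (2024), whose sampling method goes back to Trevisan (2001).

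Formally, choose $\beta\in(0,1/4)$ small in terms of $\eps$ and the
template, and then choose $R$ large. Let $\Psi$ be the instance given by
Theorem~\ref{thm:mz}. Drop unused variables and replace each constraint
by its $t!$ reorderings, which does not change the value. If there are
now $m$ constraints, each variable $v$ occupies each position in the same
number $k_v\ge1$ of them, and $\sum_vk_v=m$. Let $\ell$ be a large
constant multiple of $m$. Create $\ell k_v$ \emph{copies} of each
variable $v$, making $N=\ell m$ copies in all.

For each $\omega\in\Omega$, perform the following trial
$M=\lfloor(1-2\beta)N\rfloor$ times.
\begin{itemize}
\item Choose a constraint uniformly at random. Let its variables be
$v_1,\ldots,v_t$.
\item Call a copy of $v_j$ \emph{free} if no earlier trial for $\omega$
used it in position $j$. If some $v_j$ has fewer than
$\beta\ell k_{v_j}$ free copies, the trial fails and creates nothing.
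Otherwise choose a free copy $u_j$ of each $v_j$, uniformly and
independently.
\item Create a world in which each player $i$ of team $j$ of $\omega$
observes $(u_j,\obs(\omega,i))$. The actions are the $R$ labels. The
payoff is $1$ if every team is unanimous and the $t$ labels satisfy the
constraint, and $0$ otherwise.
\end{itemize}
Give the resulting worlds equal probability. For each $\omega$ with
$\obs(\omega,i)=o$, at most one trial makes player $i$ observe $(u,o)$.
Hence this is an $(n,d)$-game.

The number of trials for $\omega$ that draw $v$ in position $j$ is
binomial with mean at most $(1-2\beta)\ell k_v$. By Chebyshev's
inequality it exceeds $(1-\beta)\ell k_v$ with probability at most
$1/(\beta^2\ell)$. There are at most $|\Omega|tm$ triples $(\omega,j,v)$,
so with probability at least $0.99$ no trial fails. In that case there
are $M|\Omega|\ge(1-3\beta)N|\Omega|$ worlds.

Suppose that some assignment satisfies at least a fraction $1-\beta$ of
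$\Psi$. Let a player who observes a copy of $v$ play the label of $v$.
The constraints are drawn independently, so with probability at least
$0.99$ the assignment satisfies at least a fraction $1-2\beta$ of those
drawn. If no trial fails, the value is then at least $1-2\beta$.

Now suppose that $\Psi$ has value at most $R^{-(1-\beta)(t-1)}$. Fix a
joint strategy and a copy $u$. Each world with payoff $1$ that uses $u$
determines a block $(\omega,j)$ and the label played by the corresponding
team. If two such blocks meet, one player makes the same observation in
both worlds, and the labels agree. So at most $\nu$ different labels
arise at $u$. We can therefore give every copy a list of $\nu$ labels,
repetitions allowed, such that every world with payoff $1$ is
\emph{covered}: its constraint can be satisfied by labels from the lists
of $u_1,\ldots,u_t$.

There are $R^{\nu N}$ systems of lists. Fix one before the trials are
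performed. Choosing for each variable a random copy, and then a random
entry of its list, gives an assignment to $\Psi$. Hence a random
constraint with independent uniformly chosen copies is covered with
probability at most $\nu^tR^{-(1-\beta)(t-1)}$. A trial that does not
fail chooses each $u_j$ from at least a fraction $\beta$ of the copies of
$v_j$. Thus, whatever happened earlier, a trial creates a covered world
with probability at most
\[
p=(\nu/\beta)^tR^{-(1-\beta)(t-1)}.
\]
Let $s=\lceil(1+3\beta)\nu N/(t-1)\rceil$. If $s>N|\Omega|$, there are
fewer than $s$ worlds. Otherwise, since $(1-\beta)(1+3\beta)\ge1+\beta$,
the probability that some system covers at least $s$ worlds is at most
\[
R^{\nu N}\,2^{N|\Omega|}\,p^s\ \le\
\bigl(2(\nu/\beta)^t\bigr)^{N|\Omega|}R^{-\beta\nu N}.
\]
This is below $0.01$ if $R$ is large. So with probability at least $0.98$
the value is at most $\theta(1+3\beta)/(1-3\beta)\le\theta+\eps$.

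Finally, suppose that an algorithm has a guarantee $\alpha>\theta$. For
small $\eps$, running it a constant number of times and evaluating the
strategies it returns distinguishes the two cases with high probability.
This puts 3SAT in BPP.
\end{proof}

It remains to choose the templates.

\begin{corollary}\label{cor:hard}
Assume $\hyp$, and let $n,d\ge2$.
\begin{enumerate}
\item[(a)] $\rho(n,d)\le n/((n-1)d)$.
\item[(b)] $\rho(5,d)\le7/(12\lfloor d/2\rfloor)$.
\item[(c)] If $q\le d$ is a prime power and $n\ge2q+2$, then
$\rho(n,d)\le2/(q^2\lfloor d/q\rfloor)$.
\item[(d)] For every $\eps>0$ there is an $n_0$ such that
$\rho(n,d)\le(4+\eps)/(n(d-1))$ for all $n\ge n_0$ and all $d\ge2$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Take $d$ worlds that no player can tell apart, and make each player a
team. Then $t=\nu=n$.

(b) Let $\Omega=\{0,1,2\}\times\F_2^2\times\{1,\ldots,\lfloor
d/2\rfloor\}$, and number the players $0,\ldots,4$. In a world $(j,y,s)$,
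the first team consists of the two players in $\{0,1,2\}\setminus\{j\}$,
who observe the vector $y=(y_1,y_2)$. The second team consists of players
$j$, $3$, and $4$. They observe $j$, together with $y_1$, $y_2$, and
$y_1+y_2$ respectively. Every player also observes which team he is on.
Each point belongs to $2\lfloor d/2\rfloor$ worlds. Any two first-team
blocks with the same $y$ meet. So do any two second-team blocks with the
same $j$, since two vectors in $\F_2^2$ agree on one of the three linear
forms. Hence $\nu\le4+3$, while $t=2$ and
$|\Omega|=12\lfloor d/2\rfloor$.

For the other two parts, let $h(D)$ be the least number of partitions of
a $D$-element set into parts of size at most $d$ such that every two
elements share a part in some partition. This is nondecreasing in $D$.
Suppose that $D\ge2$ and $n\ge2h(D)$. Take $D$ worlds and two fixed
teams, and in each team let each of the partitions describe the
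observations of one player. Any other players observe the world itself.
Any two blocks of the same team meet, so $\nu=2$ and
\begin{equation}\label{eq:two}
\rho(n,d)\le2/D .
\end{equation}

(c) Replace each element of $\F_q^2$ by $\lfloor d/q\rfloor$ elements.
The $q+1$ classes of parallel lines show that
$h(q^2\lfloor d/q\rfloor)\le q+1$. Now apply (\ref{eq:two}).

(d) We claim that for every $\delta>0$ there is a $K$ such that
$h(D)\le(1+\delta)D/(d-1)$ whenever $d\ge2$ and $D\ge Kd$. The result
then follows from (\ref{eq:two}) with
$D=\lfloor\lfloor n/2\rfloor(d-1)/(1+\delta)\rfloor$ and $\delta$ small.

First, $h(D)\le\lceil3D/d\rceil$. To see this, split the set into at most
$\lceil3D/d\rceil$ groups of size at most $\lfloor d/2\rfloor$, and pair
up the groups according to the rounds of a round-robin tournament.

Next, let $q$ be the least prime that is at least $D/d$, and consider the
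set $\{1,\ldots,d\}\times\F_q$. For each $a\in\F_q$, partition its
elements $(i,y)$ by the value of $y-ai$. Every part has size $d$, and two
elements share a part for some $a$ whenever their first coordinates
differ modulo $q$. The remaining pairs lie within disjoint sets of size
at most $q\lceil d/q\rceil$, which can be handled simultaneously. Thus
\[
h(D)\le q+h(q\lceil d/q\rceil).
\]
By the prime number theorem, $q=(1+o(1))D/d$ as $D/d\to\infty$. If
$d\ge6/\delta$, the two bounds give
$h(D)\le q+3(q+d)/d+1\le(1+\delta/2)q+4$, which suffices. For each of the
finitely many smaller $d$, we have $h(D)\le q+h(q)$ for large $D$. The
finite number $\lambda=\limsup_Dh(D)/D$ therefore satisfies
$\lambda\le(1+\lambda)/d$, that is, $\lambda\le1/(d-1)$. This proves the
claim.
\end{proof}

Parts (b) and (c) show that $\limsup_dd\,\rho(n,d)$ is at most $7/6$ for
$n=5$ and at most $1$ for $n\ge6$. In both cases it is less than
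$n/(n-1)$. Parts (a) and (d), together with (\ref{eq:trivial}), give
$\rho(n,d)=\Theta(1/(nd))$ with absolute constants.

The question of Chu and Halpern about two possible worlds concerns exact
optimization, and it can be answered without randomized reductions.

\begin{proposition}
An optimal joint strategy for a $(2,2)$-game can be found in polynomial
time. Deciding whether a $(3,2)$-game has value at least $1$ is
NP-complete, even if each player has two actions.
\end{proposition}

\begin{proof}
The worlds of a $(2,2)$-game are the edges of a union of disjoint paths
and cycles on the points. Orient each path and cycle, let each world
claim its head, and apply Lemma~\ref{lem:claim}.

The problem for $(3,2)$-games is in NP, since a joint strategy can be
guessed and evaluated. Independent set is NP-complete in graphs of
maximum degree three (Garey, Johnson, and Stockmeyer 1976). Subdivide
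every edge twice, which raises the independence number by the number of
original edges. The new graph has a proper edge coloring with three
colors: color the edges at the original vertices first, and the middle
edges last. Let its vertices be equally likely worlds, and let player $i$
confuse exactly the two ends of each edge of color $i$. Each player names
a world that he considers possible. The payoff is $|W|/k$ if all name the
true world, and $0$ otherwise. The worlds with positive payoff form an
independent set, and the players can succeed on any given independent
set. So the value is at least $1$ exactly when there is an independent
set of size $k$.
\end{proof}

\section{The Three-Player Result}
\label{sec:three}

We now show that Corollary~\ref{cor:hard}(a) is exact for three players.

\begin{theorem}\label{thm:three}
For every $d\ge2$ and $\eps>0$ there is a deterministic polynomial-time
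algorithm that, given a $(3,d)$-game, finds a joint strategy with
expected payoff at least $(1-\eps)\frac{3}{2d}\val$. Hence
$\rho(3,d)=3/(2d)$ if $\hyp$.
\end{theorem}

\begin{proof}
To use Lemma~\ref{lem:claim}, each chosen world must claim two of its
three points, so the claims form a matching. Giving each possible claim
weight $1/(2d)$ satisfies Edmonds's conditions at the vertices, but
perhaps not at the odd sets. Large odd sets cost little. A small odd set
that violates its condition is joined to the rest of the game by few
worlds, and we eliminate such sets by merging them in advance.

Let $K\ge\max\{3,1/\eps\}$ be an integer. A world \emph{crosses} a set
$X$ of points if it has a point in $X$ and a point outside $X$. We
maintain a partition of the points into \emph{nodes}, each crossed by at
most $d$ worlds. Initially the nodes are the single points. As long as
there are between $2$ and $K$ nodes whose union is crossed by at most $d$
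worlds, merge them. Since $K$ is fixed, this takes polynomial time.

The \emph{boundary} of a node $X$ consists of its points that belong to
worlds crossing $X$; there are at most $2d$ of them. For each assignment
of actions to the boundary, let $f_X$ be the largest contribution to the
expected payoff that can be obtained from the worlds lying entirely in
$X$. Initially $f_X=0$. Suppose that $X$ is formed by merging
$X_1,\ldots,X_j$. The union of their boundaries has at most $2dK$ points.
It contains the boundary of $X$, and all points of every world that lies
in $X$ but in no single $X_i$. We can therefore compute the table $f_X$,
and assignments attaining its entries, by trying all actions on this
union.

Consider the final partition. Call a world \emph{internal} if it lies in
one node and \emph{external} otherwise. Give each external world that
touches only two nodes a private dummy node, so that every external world
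has three nodes. Form a multigraph on the nodes by placing a triangle on
the nodes of each external world, and give every edge weight
$x_e=1/(2d)$. A real node lies in at most $d$ triangles and a dummy node
in one, so the weight at every node is at most $1$.

Let $U$ be an odd set of nodes with $3\le|U|\le K$, and let $x(U)$ be the
weight of the edges inside it. Write $\deg X$ for the number of triangles
at $X$, and $b(U)$ for the number of triangles with one or two corners in
$U$. Counting one triangle at a time gives
\[
2d\,x(U)=\sum_{X\in U}\deg X-b(U).
\]
If $U$ contains at least two real nodes, then $b(U)>d$, since otherwise
its real nodes would have been merged. If not, $U$ contains at least two
dummy nodes, and the sum of the degrees is at most $d(|U|-2)+2$. In both
cases the right side is at most $d(|U|-1)$, so $x(U)\le(|U|-1)/2$. For
$|U|>K$ we have $(1-1/K)x(U)\le(1-1/K)|U|/2\le(|U|-1)/2$. Thus $(1-1/K)x$
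lies in the matching polytope. Write it as a convex combination of
polynomially many matchings.

For each of these matchings, let $S$ consist of all the internal worlds
and of the external worlds whose triangles contain an edge of the
matching. We can solve $S$ by Lemma~\ref{lem:claim}. There is one
variable for each real node, ranging over the assignments to its
boundary. The functions $f_X$ claim nothing, and each external world in
$S$ claims the real nodes at the ends of its matched edge.

A matching contains at most one edge of any triangle. So, under the
convex combination, each external world belongs to $S$ with probability
$(1-1/K)\cdot3/(2d)$, and each internal world with probability $1$. The
best of the resulting strategies has the required payoff. The final
statement follows from Corollary~\ref{cor:hard}(a).
\end{proof}

\section{The Many-Player Result}
\label{sec:many}

The templates of Section~\ref{sec:hard} show what can go wrong with more
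players: groups of points may occur together in many worlds. Our
algorithm finds these groups, selects disjoint ones at random, and treats
each selected group as a single variable. The selections must be
independent for groups that are far apart. Kahn and Kayll (1997) use
nearly independent random matchings for a similar purpose in a covering
problem for hypergraphs.

We use two known results on edge coloring.
\begin{itemize}
\item[(E1)] For every $\delta>0$ and all large $C$, a multigraph with
fractional chromatic index at most $(1-\delta)C$ has a proper edge
coloring with $C$ colors (Kahn 1996b), and one can be found in polynomial
time (Sanders and Steurer 2008).
\item[(E2)] For every $k$ and $\eps>0$ there is a $\gamma\in(0,1)$ such
that the following holds for all large $N$. If each vertex of a
$k$-uniform hypergraph lies in at most $N$ edges, and each pair of
vertices in at most $\gamma N$, then the edges can be partitioned into at
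most $(1+\eps)N$ matchings (Pippenger and Spencer 1989; Kahn 1996a). For
fixed $N$ this can be done in randomized polynomial time (Molloy and Reed
2000).
\end{itemize}

The first lemma deals with graphs. Its device of cutting alternating
paths and switching the pieces independently comes from Arora, Frieze,
and Kaplan (2002).

\begin{lemma}\label{lem:graph}
For all $\xi,\eps\in(0,1)$ there is an $r$ with the following property.
Given a graph and a rational vector $y$ in its matching polytope with all
$y_e\ge\xi$, we can sample in polynomial time a matching that contains
each edge $e$ with probability exactly $(1-\eps)y_e$. These events are
mutually independent for edges at pairwise distance greater than $r$.
\end{lemma}

\begin{proof}
Let $C=2^k$ be a large constant. Replace $e$ by
$\lfloor(1-\eps/3)Cy_e\rfloor\ge(1-\eps/2)Cy_e$ parallel edges. The
fractional chromatic index is at most $(1-\eps/3)C$, so by (E1) we can
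color this multigraph properly with the strings in $\{0,1\}^k$. Choose
$\beta$ and then $L$ so that $k(\beta+2(1-\beta)^L)\le\eps/(2C)$.

Perform $k$ rounds. In round $j$, pair up the colors that differ only in
bit $j$. The edges with the two colors of a pair form paths and cycles.
Discard each edge independently with probability $\beta$. Then discard
every remaining two-colored component with more than $2L$ edges. In each
of the other components, exchange the two colors with probability $1/2$.
To do so, toss a fresh coin for every edge, and let a component use the
coin of its first edge in a fixed order. The coloring stays proper.

An edge is discarded in a given round with probability at most
$\beta+2(1-\beta)^L$, and hence at some time with probability at most
$\eps/(2C)$. Imagine that a discarded edge keeps a color, and flips bit
$j$ in round $j$ according to its own coin. Then the final color of every
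edge is uniform. So an edge survives with color $0^k$ with probability at
least $(1-\eps/2)/C$. The survivors of that color form a matching. As it
contains at most one copy of $e$, it contains a copy with probability at
least $(1-\eps/2)^2y_e\ge(1-\eps)y_e$.

The fate of an edge depends only on coins within distance $k(2L+2)$. The
degrees are bounded, so we can compute its probability exactly, and
reduce it to $(1-\eps)y_e$ by one more independent coin. Edges that are
far enough apart depend on disjoint sets of coins.
\end{proof}

Put
\[
g(1)=1,\qquad g(2)=2/3,\qquad g(k)=1/k\quad(k\ge3).
\]
With $1/k$ in place of $g(k)$, the next lemma is the rounding by
exponential clocks of Anegg, Angelidakis, and Zenklusen (2021). The
larger value of $g(2)$ is what gives the sharp result for four players.

\begin{lemma}\label{lem:pack}
For all $n$ and $\xi,\eps\in(0,1)$ there is an $r$ with the following
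property. Suppose that we are given nonempty sets $B$ of at most $n$
points, with rational weights $x_B\ge\xi$ such that
$\sum_{B\ni v}x_B\le1$ for every point $v$. Then we can select pairwise
disjoint sets in polynomial time so that $B$ is selected with probability
exactly $(1-\eps)g(|B|)x_B$. These events are mutually independent for
sets at pairwise distance greater than $r$, where two points are adjacent
if one of the sets contains both.
\end{lemma}

\begin{proof}
Call $B$ \emph{large} if $|B|\ge3$, and \emph{small} otherwise. Give each
large set $B$ an independent exponential clock of rate $x_B$. The
probability that it rings before the clocks of all other large sets
intersecting $B$ is at least $x_B/|B|$. When this happens, select $B$
according to an independent coin, biased so that the overall probability
is $(1-\eps)x_B/|B|$. This is the first stage.

Let $a_v$ be $1$ minus the total weight of the large sets containing $v$.
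The small sets containing $v$ have total weight at most $a_v$, and $v$ is
covered in the first stage with probability at most $(1-a_v)/3$. Call a
small set \emph{available} if none of its points is covered, and let
$\pi_B$ be the probability of this. Since $0\le a_u,a_v\le1$,
\[
\pi_{\{v\}}\ge\frac{2+a_v}3\ge a_v,\qquad
\pi_{\{u,v\}}\ge\frac{1+a_u+a_v}3\ge
\max\Bigl\{\frac{2a_u}3,\ \frac{2a_v}3,\ \frac{a_u+a_v}2\Bigr\}.
\]
Give each available set the weight $y_B=g(|B|)x_B/\pi_B\ge2\xi/3$. Then
$y_B\le x_B/a_v$ for each $v\in B$, so the total $y$-weight at each point
is at most $1$. Moreover,
\[
y_{\{u,v\}}\le\frac{4x_{\{u,v\}}}{3(a_u+a_v)}
\le\frac{x_{\{u,v\}}}3\Bigl(\frac1{a_u}+\frac1{a_v}\Bigr).
\]
Hence the pairs inside a set $U$ of at least three points have $y$-weight
at most $|U|/3\le(|U|-1)/2$. The weights of the available pairs therefore
lie in the matching polytope. Represent each available singleton $\{v\}$
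by an edge from $v$ to a new vertex. The whole vector $y$ still lies in
the matching polytope, because a random matching with the given
probabilities on the pairs leaves $v$ unmatched with probability at least
$y_{\{v\}}$. In the second stage, select small sets by applying
Lemma~\ref{lem:graph} to $y$. A small set $B$ is selected with overall
probability $\pi_B\cdot(1-\eps)g(|B|)x_B/\pi_B$, as required.

Given the first stage, sets that are pairwise far apart are selected
independently. The conditional probability for each of them is a function
of the first-stage clocks and coins within a bounded distance. For
distant sets these functions are independent, which gives the
independence asserted. Each probability that the algorithm needs involves
a bounded number of clocks and coins, and can be computed exactly.
\end{proof}

\begin{theorem}\label{thm:many}
Let $n\ge2$, and let $c>0$ be a rational number such that
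\begin{equation}\label{eq:c}
\sum_{j=1}^t\max\{c-g(k_j),0\}\le c
\end{equation}
whenever $k_1,\ldots,k_t$ are positive integers with sum $n$. Then
$\liminf_{d\to\infty}d\,\rho(n,d)\ge c$. We may take $c=4/3$ when $n=4$,
and $c=4/n$ for every $n$.
\end{theorem}

\begin{proof}
We begin with the last sentence. For $n=4$ and $c=4/3$, the numbers
$c-g(k)$ for $k=1,2,3,4$ are $1/3$, $2/3$, $1$, and $13/12$. Each is at
most $k/3$, which gives (\ref{eq:c}). In general
$c-g(k)\le c-1/k\le c^2k/4$, so the left side of (\ref{eq:c}) is at most
$c^2n/4$. This equals $c$ when $c=4/n$.

Fix $\eps\in(0,1/2)$. For large $d$, we shall sample a set of worlds that
we can solve and that contains each world with probability at least
$(1-\eps)^7c/d$.

\medskip\noindent\emph{Finding the blocks.}
Let $J=\lceil n^2/\eps\rceil$. We define constants $\eta_i$ and $s_i$ for
$i\le J+1$, none of them depending on $d$. Start with $\eta_1=s_1=1$.
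Given $\eta_i$ and $s_i$, let
$\Lambda_i=\lceil(n/\eta_i+1)^{s_i}\rceil$ and
$\xi_i=\eps2^{-\Lambda_i}$, and let $r_i\ge2$ be an integer given by
Lemma~\ref{lem:pack} for $n,\xi_i,\eps$. Put $s_{i+1}=r_is_i$, and take
$\eta_{i+1}\le\eta_i$ sufficiently small in terms of
$n,c,\eps,\Lambda_i,r_i$. The requirements on it appear below.

Let $H_i$ be the graph that joins two points when at least $\eta_id$
worlds contain both. Its degrees are at most $n/\eta_i$. Let $\Gamma_i$
join two points when their distance in $H_i$ is at most $s_i$. Its
degrees are at most $\Lambda_i$. The graph $\Gamma_{i+1}$ contains
$H_{i+1}$, and it joins any two points at distance at most $r_i$ in
$\Gamma_i$.

Choose $i$ uniformly from $\{1,\ldots,J\}$. Call a world \emph{good} if
$\Gamma_i$ and $\Gamma_{i+1}$ induce the same graph on its points. The
graphs increase with $i$, so each world is good with probability at least
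$1-\binom n2/J\ge1-\eps$. From now on fix $i$, write
$\Gamma,\Lambda,\xi,r$ for $\Gamma_i,\Lambda_i,\xi_i,r_i$, and write
$\eta$ for $\eta_{i+1}$.

If two points of a good world are not adjacent in $\Gamma$, then their
distance in $\Gamma$ exceeds $r$, and fewer than $\eta d$ worlds contain
both. Since $r\ge2$, the points of a good world thus split into cliques
of $\Gamma$ at pairwise distance greater than $r$. We call these cliques
its \emph{blocks}.

\medskip\noindent\emph{Selecting blocks.}
For each set $B$ that is a block of some good world, let $m_B$ be the
number of such worlds, and put $x_B=(1-\eps)m_B/d+\xi$. A point lies in
at most $d$ worlds and at most $2^\Lambda$ cliques, so
$\sum_{B\ni v}x_B\le1$. Select disjoint blocks by Lemma~\ref{lem:pack},
with probabilities
\[
p_B=(1-\eps)g(|B|)x_B\ge\xi/(2n).
\]
As blocks are cliques, distances in that lemma are at least the distances
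in $\Gamma$. Call a good world $w$ \emph{alive} if all its blocks are
selected. The probability $P_w$ of this is the product of their $p_B$,
and $1/P_w\le Y$, where $Y=(2n/\xi)^n$.

By (\ref{eq:c}), for each good world $w$ we can choose numbers
$z_{w,B}\ge\max\{c-g(|B|),0\}$, one for each of its blocks, with sum $c$.
An \emph{option} is a pair $(w,B)$ in which $w$ is alive and $B$ is a
block of $w$. It claims all the blocks of $w$ other than $B$, and it has
weight
\[
\mu(w,B)=\frac{(1-\eps)^3z_{w,B}}{d\,P_w}.
\]
The \emph{load} of a block is the total weight of the options that claim
it.

\medskip\noindent\emph{Bounding the loads.}
Fix a good world $w$ and one of its blocks $B$. We show that, given that
$w$ is alive, the load of $B$ exceeds $1$ with probability at most
$\eps/n$.

Let $w'$ range over the $m_B$ good worlds that have $B$ as a block. Let
$Y_{w'}$ be the product, over the other blocks $B'$ of $w'$, of the
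indicator that $B'$ is selected divided by $p_{B'}$. Then
$0\le Y_{w'}\le Y$. Since $c-z_{w',B}\le g(|B|)$, the load of $B$ is at
most $\kappa\sum_{w'}Y_{w'}$, where
\[
\kappa=\frac{(1-\eps)^2}{d\,x_B},\qquad\mbox{so that}\qquad
\kappa m_B\le1-\eps\quad\mbox{and}\quad\kappa\le\frac1{\xi d}.
\]
Say that two of these worlds, possibly equal, \emph{interfere} if a point
of one outside $B$ is within distance $r$ in $\Gamma$ of a point of the
other outside $B$. Any point outside $B$ lies in fewer than $\eta d$ of
these worlds. So each of them interferes with at most $\lambda d$ of
them, where $\lambda=n(\Lambda+1)^r\eta$.

The worlds that interfere with $w$ contribute at most $\lambda Y/\xi$ to
$\kappa\sum Y_{w'}$, which is at most $\eps/2$ if $\eta$ is small. Now
condition on $w$ being alive, and consider the other worlds. By the
independence in Lemma~\ref{lem:pack}, each $Y_{w'}$ has mean $1$, and two
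of them have covariance $0$ unless their worlds interfere. Their
contribution therefore has mean at most $1-\eps$ and variance at most
$\kappa^2m_B\lambda dY^2\le\lambda Y^2/\xi$. By Chebyshev's inequality
the load exceeds $1$ with probability at most
$4\lambda Y^2/(\xi\eps^2)$. This is at most $\eps/n$ if $\eta$ is small.

Say that a world \emph{survives} if it is alive and all its blocks have
load at most $1$. We have shown that a good world $w$ survives with
probability at least $(1-\eps)P_w$.

\medskip\noindent\emph{Choosing the worlds.}
Form a weighted hypergraph whose vertices are the selected blocks and the
surviving worlds. Each option $(w,B)$ of a surviving world gives an edge
of weight $\mu(w,B)$, consisting of $w$ and the blocks that the option
claims. The weight at a block is at most $1$. The weight at a world $w$
is
\[
\mu_w=\frac{(1-\eps)^3c}{d\,P_w}\le\frac{cY}d.
\]
Two distinct blocks belong together to fewer than $\eta d$ good worlds.
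So, if $d\ge1/\eta$, the weight at any world and the weight at any pair
of vertices are at most $cY\eta$. We require this to be at most the
constant $\gamma$ of (E2) for $k=n+1$.

Let $N$ be a large constant, which may depend on $d$. Replace each edge
of weight $\mu$ by $\lfloor N\mu\rfloor$ copies, and pad each copy to
size $n+1$ with new vertices of its own. By (E2), partition the copies
into at most $(1+\eps)N$ matchings. Choose one of them uniformly at
random, and let $S$ be the set of worlds that it covers.

A surviving world $w$ lies in at least $N\mu_w-n\ge(1-\eps)N\mu_w$
copies, all in different matchings. It therefore belongs to $S$ with
probability at least $(1-\eps)^2\mu_w$. A good world belongs to $S$ with
probability at least $(1-\eps)^3P_w\mu_w=(1-\eps)^6c/d$. Averaging over
$i$, every world does so with probability at least $(1-\eps)^7c/d$.

The selected blocks are disjoint. Regard each as one variable, ranging
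over the assignments of actions to its points. Each world in $S$ claims
all but one of its blocks, and no block is claimed twice. So
Lemma~\ref{lem:claim} solves $S$ in polynomial time.
\end{proof}

Assume $\hyp$. Theorem~\ref{thm:many} and Corollary~\ref{cor:hard}(a)
show that $d\,\rho(4,d)\to4/3$. Part (d) of the corollary shows that the
constant in $4/(nd)$ is asymptotically best possible as $n$ grows. When
$n=2q+2$ for a prime power $q$, part (c) gives the more precise bounds
\[
\frac4n\ \le\ \liminf_{d\to\infty}d\,\rho(n,d)\ \le\
\limsup_{d\to\infty}d\,\rho(n,d)\ \le\ \frac4{n-2}.
\]
None of our approximation algorithms uses the assignment of points to
players. They therefore apply unchanged to Max $n$-CSP with nonnegative
weights and at most $d$ occurrences of each variable. The hardness
results apply to that problem too, since games are special instances of
it.

\section{Conclusion}
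\label{sec:con}

Assuming $\hyp$, we have found the approximation threshold for games with
nonnegative common payoffs exactly for three players and every $d\ge2$,
asymptotically in $d$ for four players, and up to a constant factor for
any number of players. For the designer of our power network, the message
is that accurate sensors do not suffice. Even if each controller is left
with only two candidates, the fraction of the optimum that can be
guaranteed efficiently is inversely proportional to the number of
controllers.

We have not determined $\rho(n,d)$ exactly for any $n\ge4$, nor the
leading constant for a fixed $n\ge5$. For five players,
Theorem~\ref{thm:many} applies with $c=1$, while
Corollary~\ref{cor:hard}(b) gives $7/6$. Our main reduction is
randomized, and its positive instances have value close to $1$ rather
than equal to $1$. It also uses many actions, so games with few actions
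may well admit better guarantees.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}
\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}

\item Alon, N., G. Ding, B. Oporowski, and D. Vertigan (2003).
Partitioning into graphs with only small components.
\emph{J. Combin. Theory Ser. B 87}, 231--243.

\item Anegg, G., H. Angelidakis, and R. Zenklusen (2021). Simpler and
stronger approaches for non-uniform hypergraph matching and the F\"uredi,
Kahn, and Seymour conjecture. In \emph{Proc. Symposium on Simplicity in
Algorithms}.

\item Arora, S., A. Frieze, and H. Kaplan (2002). A new rounding
procedure for the assignment problem with applications to dense graph
arrangement problems. \emph{Math. Programming 92}, 1--36.

\item Chan, S. O. (2016). Approximation resistance from
pairwise-independent subgroups. \emph{J. ACM 63}(3).

\item Chu, F. and J. Halpern (2001). On the NP-completeness of finding an
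optimal strategy in games with common payoffs. arXiv:cs/0103019.

\item Edmonds, J. (1965). Maximum matching and a polyhedron with
0,1-vertices. \emph{J. Res. Nat. Bur. Standards 69B}, 125--130.

\item Garey, M. R., D. S. Johnson, and L. Stockmeyer (1976). Some
simplified NP-complete graph problems. \emph{Theoret. Comput. Sci. 1},
237--267.

\item Gr\"otschel, M., L. Lov\'asz, and A. Schrijver (1988).
\emph{Geometric Algorithms and Combinatorial Optimization}. Springer.

\item Haxell, P., T. Szab\'o, and G. Tardos (2003). Bounded size
components---partitions and transversals. \emph{J. Combin. Theory Ser. B
88}, 281--297.

\item Kahn, J. (1996a). Asymptotically good list-colorings.
\emph{J. Combin. Theory Ser. A 73}, 1--59.

\item Kahn, J. (1996b). Asymptotics of the chromatic index for
multigraphs. \emph{J. Combin. Theory Ser. B 68}, 233--254.

\item Kahn, J. and P. M. Kayll (1997). Fractional v. integral covers in
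hypergraphs of bounded edge size. \emph{J. Combin. Theory Ser. A 78},
199--235.

\item Lee, E. and P. Manurangsi (2024). Hardness of approximating
bounded-degree Max 2-CSP and independent set on $k$-claw-free graphs. In
\emph{Proc. ITCS}. arXiv:2309.04099.

\item Lee, E., O. Svensson, and T. Thiery (2025). Asymptotically optimal
hardness for $k$-set packing and $k$-matroid intersection. In
\emph{Proc. STOC}. arXiv:2409.17831.

\item Minzer, D. and K. Z. Zheng (2024). Near optimal alphabet-soundness
tradeoff PCPs. In \emph{Proc. STOC}. arXiv:2404.07441.

\item Minzer, D. and K. Z. Zheng (2025). Near optimal hardness of
approximating $k$-CSP. arXiv:2510.23991.

\item Molloy, M. and B. Reed (2000). Near-optimal list colorings.
\emph{Random Structures and Algorithms 17}, 376--402.

\item Papadimitriou, C. H. and J. Tsitsiklis (1982). On the complexity of
designing distributed protocols. \emph{Information and Control 53},
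211--218.

\item Pippenger, N. and J. Spencer (1989). Asymptotic behavior of the
chromatic index for hypergraphs. \emph{J. Combin. Theory Ser. A 51},
24--42.

\item Sanders, P. and D. Steurer (2008). An asymptotic approximation
scheme for multigraph edge coloring. \emph{ACM Trans. Algorithms 4}(2).

\item Trevisan, L. (2001). Non-approximability results for optimization
problems on bounded degree instances. In \emph{Proc. STOC}, 453--461.

\end{list}

\end{document}
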